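# Is DNF Learnable in Valiant's Theory of the Learnable?

Claude

*Autonomous unpublished manuscript*

## Abstract

Hanneke, Mehrotra, Velegkas and Zampetakis recently studied the model that Valiant defined in 1984, in which a learner sees positive examples, asks queries, and may not output a single false positive. They restrict queries to total assignments. Valiant allowed much more. His queries may leave variables undetermined, and two of his four oracles answer questions about the prime implicants of the target. The best-known class that he left unresolved is DNF.

We prove that DNF is not learnable in this model, even with all four oracles. Learning $d$-term DNF formulas on $d$ variables requires $2^{d^{\Omega(1)}}$ examples and queries. The bound is unconditional, and it allows unlimited computation and arbitrary hypotheses.

For Valiant's basic oracle we determine the cost of learning $s$-term DNF up to a constant in the exponent. It is $2^{\Theta(\sqrt{d\log s})}$ in general, and $d^{\Theta(\log s)}$ when the examples are uniformly random satisfying assignments. Decision trees, which are not learnable with total queries, need only polynomially many calls to this oracle.

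The main step is a construction of random DNF formulas for which the answer to every prime-implicant query can be predicted in advance, although these answers certify almost none of the positive examples.

## 1 Introduction

The learner of Valiant [Val84] must cover most of a distribution of positive examples while staying entirely inside the target. Hanneke, Mehrotra, Velegkas and Zampetakis [HMVZ26] characterized when this is possible with membership queries on total assignments. They set aside Valiant's use of partial assignments. For DNF formulas, partial assignments change the problem substantially.

We identify a function $f\colon\{0,1\}^d\to\{0,1\}$ with its set of ones. A *term* $v$ is a consistent set of literals, or equivalently a partial assignment, and $[v]$ is the subcube that it defines. The term is an *implicant* of $f$ if $[v]\subseteq f$. It is *prime* if, in addition, no literal can be deleted from it.

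**Definition 1 (Valiant's Oracles).**

- *Necessity:* $\mathsf N_f(v)=1$ iff $[v]\subseteq f$.
- *Possibility:* $\mathsf P_f(v)=1$ iff $[v]\cap f\ne\emptyset$.
- *Relevant possibility:* $\mathsf{RP}_f(v)=1$ iff some prime implicant of $f$ contains all the literals of $v$.
- *Relevant accompaniment:* for sets of variables $A,A'$, $\mathsf{RA}_f(A,A')=1$ iff every prime implicant of $f$ that mentions a variable of $A$ also mentions a variable of $A'$.

**Definition 2 (Learning in Valiant's Protocol).** The learner receives independent draws from an unknown distribution $\mathcal D$ on implicants of the target $f$, and may call a specified set of oracles. With probability at least $1-\delta$, it must output a function $h$ with
$$h\subseteq f\qquad\text{and}\qquad \Pr_{v\sim\mathcal D}\big([v]\not\subseteq h\big)\le\varepsilon .$$
Its *cost* is the worst-case number of examples and queries. Unless stated otherwise, $\varepsilon=\delta=1/3$.

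As in [HMVZ26], we restrict neither the running time nor the form of $h$. This only strengthens the lower bounds.

With total queries alone, DNF is unlearnable for a simple reason: the constant-one function cannot be told apart from the same function with one point removed [HMVZ26]. Valiant's basic oracle $\mathsf N$ removes this obstacle, because it finds the missing point in $d+1$ queries.

Valiant used $\mathsf N$ to learn monotone DNF, and added $\mathsf{RP}$ and $\mathsf{RA}$ to learn read-once formulas. For general DNF, his bound depends on a parameter that he called the degree, defined through irredundant sums of prime implicants, rather than on the number of terms. This leaves the following question.

> *Are polynomial-size DNF formulas learnable with any combination of Valiant's oracles?*

### 1.1 Our Results

#### 1.1.1 DNF Is Not Learnable, Even with All Four Oracles

**Theorem 1.1 (Main Theorem).** *There is a constant $c>0$ such that, for all large $d$, every learner for $d$-term DNF formulas on $d$ variables that uses $\mathsf N,\mathsf P,\mathsf{RP}$ and $\mathsf{RA}$ has cost at least $2^{d^{c}}$. This holds even if all examples are total assignments.*

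We have not optimized $c$. The same class is PAC learnable from $O(d^2)$ examples when computation is free. The exponential cost is therefore the price of forbidding false positives.

#### 1.1.2 Tight Bounds for the Necessity Oracle

**Theorem 1.2 (Arbitrary Distributions).** *For large $d$ and $d^2\le s\le 2^d$, the optimal cost of learning $s$-term DNF with $\mathsf N$ is $2^{\Theta(\sqrt{d\log s})}$. The lower bound also holds if $\mathsf P$ and $\mathsf{RA}$ are available.*

With two-sided error, membership queries suffice to learn DNF in polynomial time under the uniform distribution [Jac97]. In Valiant's protocol, even uniform examples leave the cost superpolynomial.

**Theorem 1.3 (Uniform Examples).** *Let $d$ be large and $d\le s\le 2^{d^{1/21}}$. If $\mathcal D$ is uniform on the satisfying assignments of the target, then the optimal cost of learning $s$-term DNF with $\mathsf N$ is $d^{\Theta(\log s)}$. The lower bound also holds if $\mathsf P$ is available.*

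#### 1.1.3 Decision Trees Are Learnable

**Theorem 1.4.** *Functions that have both an $s$-term DNF and an $s$-clause CNF are learnable with $O((sd^2+\log(1/\delta))/\varepsilon)$ examples and $O(s^2d^2)$ calls to $\mathsf N$. In particular, this holds for decision trees with $s$ leaves.*

Trees with $d+1$ leaves include the complements of single points, so they are not learnable with total queries. Partial assignments thus change which natural classes are learnable.

### 1.2 Technical Overview

**Challenge I: Subcube queries find missing points.** A small DNF always has a *heavy* term, one that covers a noticeable fraction of the examples. A learner that guesses such a term can certify it with one query. We therefore need random targets that resemble a fixed function $g$ with no heavy implicants. Each target adds a few hidden heavy terms to $g$ and removes one point. The hidden terms cover many zeros of $g$, but they are unlikely to cover any particular zero. This is enough to defeat $\mathsf N$ and $\mathsf P$.

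**Challenge II: Relevant possibility inspects exponentially many points.** A covered zero can create new prime implicants. One call to $\mathsf{RP}$ may then reveal whether a large subcube contains a covered zero. To prevent this, the query must already extend to a prime implicant of $g$.

**Challenge III: The learner can query any gadget that we add.** Auxiliary variables give $g$ more prime implicants. But the learner can put these variables in its query, and each additional literal must remain indispensable in the extension.

**Overview of the proof.** We make every variable a linear form on one vector space over $\mathbb F_2$, and classify a query by the dimension that it leaves free. If this dimension is small, a subspace design shows that the query is unlikely to see any covered zero.

If the dimension is large, we extend the query to a prime implicant of $g$. For this purpose $g$ contains public *decoy* terms. We add literals that force the query's subcube into a decoy, while flipping any original literal leads out of it. A small-bias argument does this using only a fraction of the free dimension, however long the query is. Finally, a two-variable gadget makes $\mathsf{RA}$ useless.

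### 1.3 Takeaways, Discussion, and Open Problems

In the PAC model, the difficulty of learning DNF is computational. In Valiant's model it is information-theoretic, and none of his oracles removes it. Two questions remain.

**Open Problem 1.** Does the bound $2^{\Omega(\sqrt{d\log s})}$ hold when $\mathsf{RP}$ is available?

**Open Problem 2.** Can Theorem 1.4 be achieved in polynomial time?

### 1.4 Related Work

**Valiant's model.** The closest works are [Val84] and [HMVZ26]. Our removal of one random point follows the one-star argument of [HMVZ26]. Our upper bounds in Section 4.2 are query compression schemes in their sense. After negation, necessity queries are the entailment queries of Frazier and Pitt [FP93].

**Learning DNF.** See [ANPS25] for the history of the problem. The known hardness results for PAC learning DNF rest on complexity assumptions [AK95, DS16]. Unconditional lower bounds are known for equivalence queries with DNF hypotheses [Ang90], including a $2^{\Omega(\sqrt{d\log d})}$ bound [HKSS12]. Those bounds do not allow even ordinary membership queries.

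The algorithm of [HKSS12] can be simulated with $\mathsf N$. For polynomial $s$, it gives the upper bound of Theorem 1.2 up to logarithmic factors in the exponent, so the main content of that theorem is its lower bound.

**Techniques.** Answering according to a majority function is a standard adversary strategy [Ang90, HPRW96]. We also borrow small-bias sets [NN93], subspace designs [GX13], pruning by random coordinates [KRSW18], masking of circuit wires [ISW03], and closure arguments from proof complexity [AR01]. Theorem 1.4 uses an idea from Bshouty's monotone theory [Bsh95]. The upper bound in Theorem 1.3 uses the term-finding method of [DDS15].

## 2 Preliminaries

**Notation.** We write $\log$ for $\log_2$ and $\overline Z$ for the complement of $Z$. For a literal $\ell$ of a term $v$, the term $v^\ell$ is obtained by negating $\ell$.

**Fact 2.1.** *$\mathsf{RP}_f(v)=1$ iff there is a term $\rho$, on variables not in $v$, such that $v\rho$ is an implicant of $f$ and no $v^\ell\rho$ with $\ell\in v$ is an implicant. In particular, $\mathsf{RP}_f(v)$ depends only on the values of $f$ on $[v]\cup\bigcup_{\ell\in v}[v^\ell]$.*

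*Proof.* Given a prime implicant containing $v$, let $\rho$ consist of its other literals. Conversely, given $\rho$, delete literals from it as long as $v\rho$ remains an implicant. The subcubes $[v^\ell\rho]$ only grow, so no literal of $v$ becomes removable. The result is prime. ∎

Split $q$ coordinates into $k$ equal groups. Let $E_{q,k}\subseteq\mathbb F_2^q$ be the set of vectors with at most one 1 in each group. The next lemma is a variant of one of Odlyzko [Odl88].

**Lemma 2.2.** *An affine subspace of $\mathbb F_2^q$ of codimension $r$ contains at most an $e^{-rk/(2q)}$ fraction of $E_{q,k}$.*

*Proof.* Let $a=q/k$, and let $L$ be the direction of the subspace. Take the vectors of $L$ that vanish on groups $1,\dots,j-1$, and let $a_j$ be the dimension of their projection to group $j$. Then $\sum_j a_j=q-r$.

Given the earlier groups, group $j$ is confined to an affine space of dimension at most $a_j$. This space contains at most $a_j+1$ of the $a+1$ permitted vectors, since they are affinely independent. The fraction is therefore at most
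$$\prod_j\Big(1-\frac{a-a_j}{a+1}\Big)\le e^{-r/(a+1)}\le e^{-r/(2a)}.\qquad∎$$

**Lemma 2.3 (Removing Accompaniment).** *Let $d\ge d_0+2$ and $s\ge s_0+d_0$. A learner for $s$-term DNF on $d$ variables yields a learner of no greater cost for $s_0$-term DNF formulas $f\not\equiv1$ on $d_0$ variables. The new learner uses the same oracles, except that it does not use $\mathsf{RA}$.*

*Proof.* Run the learner on
$$f'=(u_1u_2\wedge f)\ \vee\ \bigvee_{i\le d_0}\bar u_1\bar u_2x_i ,$$
with all further variables irrelevant. Extend each example by $u_1=u_2=1$ and by zeros, and restrict the output in the same way.

Every implicant of $f'$ fixes $u_1$ and $u_2$ to a common value. So the prime implicants of $f'$ are the terms $\bar u_1\bar u_2x_i$ and the terms $u_1u_2\pi$ with $\pi$ prime for $f$. Each call to $\mathsf N$, $\mathsf P$ or $\mathsf{RP}$ for $f'$ can be answered with at most one call to the same oracle for $f$.

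Suppose $u_1u_2\pi$ mentions a variable of $A$ and none of $A'$. Since $f\not\equiv1$, the term $\pi$ is nonempty. Pick a variable $x_i$ of $\pi$, from $A$ if possible. Then $\bar u_1\bar u_2x_i$ also mentions a variable of $A$ and none of $A'$. Hence $\mathsf{RA}_{f'}$ does not depend on $f$. ∎

## 3 DNF Is Not Learnable

### 3.1 Hiding Systems

All three of our lower bounds use the following structure.

**Definition 3.** An *$\eta$-hiding system* consists of sets $\emptyset\ne Y\subseteq Z\subseteq\{0,1\}^{d_0}$ and a random DNF $R$ that always contains $Y$. Its *default function* is $g=\overline Z\cup Y$. We require:

- **(H1)** Every implicant of $g$ contains at most $\eta|Y|$ points of $Y$.
- **(H2)** Every subcube contained in $Z\setminus Y$ meets $R$ with probability at most $\eta$.

Its *random target* is $f=\overline Z\cup(R\setminus\{z\})$, where $z$ is uniform in $Y$ and independent of $R$.

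The zeros of $g$ form the set $Z\setminus Y$. The target differs from $g$ exactly at $z$ and on $R\cap(Z\setminus Y)$. If $\overline Z$ has a DNF with $s_1$ terms and $R$ has $s_2$ terms, then $f$ has a DNF with at most $s_1+d_0s_2$ terms.

**Lemma 3.1.** *For each term $v$, both $\Pr(\mathsf N_f(v)\ne\mathsf N_g(v))$ and $\Pr(\mathsf P_f(v)\ne\mathsf P_g(v))$ are at most $\eta$.*

*Proof.* If $\mathsf N_g(v)=1$, the answer changes only if $z\in[v]$, and (H1) applies. If $\mathsf N_g(v)=0$, fix a zero of $g$ in $[v]$. The answer changes only if $R$ contains that point, and (H2) applies.

If $\mathsf P_g(v)=1$, fix a point of $g$ in $[v]$. The answer changes only if $z$ is that point, and (H1) applies. If $\mathsf P_g(v)=0$, apply (H2) to $[v]$. ∎

**Lemma 3.2.** *Consider an $\eta$-hiding system, and let $\eta'\ge\eta$. Suppose each available query has different answers for $f$ and $g$ with probability at most $\eta'$. Let $X\supseteq Y$ satisfy $|Y|\ge\frac34|X|$ and $|X\setminus g|\le\eta|X|$; for example, $X=Y$. A learner that succeeds on every possible target $f$, with examples uniform on $X\cap f$, has cost at least $1/(9\eta')-2$.*

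*Proof.* Applying (H1) to a single point gives $1\le\eta|Y|$. Hence $|X\setminus f|\le2\eta|X|$.

Let $M$ be the cost. In an *ideal run*, draw examples uniformly from $X$, answer queries according to $g$, and allow at most $M$ calls. Let $h$ be the output, or the empty set if there is none. This run is independent of $(R,z)$.

Couple it with a real run that uses the same coins and examples, except that an example outside $f$ is replaced by a fresh uniform point of $X\cap f$. The two runs diverge with probability at most $2\eta'M$.

If they agree and the real run succeeds, then $z\notin h$ and $|X\setminus h|\le(\frac13+2\eta)|X|$. Since $z$ is independent of $h$, this has probability at most $\frac43(\frac13+2\eta)$. Thus $\frac23\le\frac49+3\eta'+2\eta'M$, which gives the bound. ∎

### 3.2 The Construction

Let $k$ be large, and set
$$n=k^7,\quad q=2k^2,\quad \nu=n+q,\quad b=k^5,\quad B=8k^5,\quad w=k^3,$$
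$$\kappa=2\lceil\log\nu\rceil,\qquad J=\nu\,2^{16\kappa},\qquad \tau=\lceil\log(4\nu J)\rceil .$$
Then $Bq=16n$, $\nu^2\le J\le\operatorname{poly}(k)$, and $\kappa,\tau=O(\log k)$.

Let $V=\mathbb F_2^n\times\mathbb F_2^q$, with points $p=(c,e)$. Every linear form on $V$ is the sum of a *$c$-part* and an *$e$-part*. Choose independent, uniformly random linear maps
$$G_1,\dots,G_q\colon\mathbb F_2^n\to\mathbb F_2^B,\qquad T_1,\dots,T_J\colon V\to\mathbb F_2^w .$$
The $Jw$ rows of the maps $T_j$ are called *atoms*.

**Variables.** Each Boolean variable is assigned a linear form on $V$. There are four kinds.

1. *Block variables.* For $i\le q$ and $j\le B$, there is a variable with form $(G_ic)_j+e_i$. It belongs to block $i$.
2. *Sum variables.* For each set of one, two or three atoms, there is a variable whose form is their sum.
3. *Wire variables.* The *wires* are the coordinates $p_1,\dots,p_\nu$ and the $\nu$ prefix sums $\alpha_1p_1+\dots+\alpha_ip_i$ of each block form or atom $\alpha$. For each wire $\omega$, choose an independent uniform linear form $\mu_\omega$ in $e$. There is a variable with form $\omega+\mu_\omega$.
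4. *Plain variables.* There is a variable for each $e_i$ and for each prefix sum of each $\mu_\omega$.

Objects with different indices count as different even if their forms coincide. The number of variables is $d_0=\operatorname{poly}(k)$.

The value of each wire is the sum of two variables. So evaluating all the forms is an injective map $V\to\{0,1\}^{d_0}$, and we identify $V$ with its image.

This image is defined by $\operatorname{poly}(k)$ parity checks, each on at most six variables. The checks verify each step of each prefix sum. They equate the plain variables $e_i$, the block variables and the atoms with the corresponding wires. They also verify each sum variable.

**Lemma 3.3.** *For large $k$, the random choices can be fixed so that the following hold.*

- **(A)** *For every subspace $L\subseteq\mathbb F_2^n$ with $\dim L\le b$, at least half of the indices $i$ satisfy $\dim(L\cap\ker G_i)\le\frac12\dim L$.*
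- **(B)** *For every nonzero $p\in V$, the average of $(-1)^{\phi(p)}$ over the atoms $\phi$ has absolute value at most $2^{-8\kappa}$.*
- **(C)** *Any $4k^4$ of the maps $T_j$ have common kernel $\{0\}$.*
- **(D)** *For every subspace $U\subseteq V$ with $\dim U\ge3w$, there is $j^*$ such that $T_{j^*}$ maps $U\cap\ker T_j$ onto $\mathbb F_2^w$ for all $j\ne j^*$.*
- **(E)** *If the $c$-parts of a set of variables have rank at least $n/2$, then their $e$-parts have rank at least $q/64$. The $e$-parts of the rows of each $T_j$ also have rank at least $q/64$.*

*Proof.* We show that each property fails with probability $o(1)$.

(A) Fix $L$ of dimension $u\in[1,b]$. A union bound over its subspaces gives
$$\Pr\big(\dim(L\cap\ker G_i)\ge u/2\big)\le2^{u^2-Bu/2}\le2^{-Bu/4}.$$
This happens for at least $q/2$ indices with probability at most $2^{q-Buq/8}=2^{q-2nu}$. There are at most $2^{nu}$ choices of $L$, and $\sum_{u\ge1}2^{q-nu}=o(1)$.

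(B) By Hoeffding's inequality, the failure probability is at most $2^\nu\cdot2e^{-\nu w/2}$.

(C) The failure probability is at most $J^{4k^4}2^\nu2^{-4k^7}$.

(D) Suppose the property fails for $U$. Then there is a map $\pi\colon[J]\to[J]$ without fixed points such that no $T_j$ is onto when restricted to $U\cap\ker T_{\pi(j)}$.

Fix $U$ and $\pi$. Every subgraph of the graph with edges $\{j,\pi(j)\}$ has at most as many edges as vertices, so the graph is 3-colorable. Take an independent set $I$ with $|I|\ge J/3$, and condition on the maps outside $I$. The spaces $U\cap\ker T_{\pi(j)}$ for $j\in I$ are now fixed and have dimension at least $2w$. So the events for $j\in I$ are independent, each of probability at most $2^{-w}$. The total failure probability is at most $2^{\nu^2}J^J2^{-wJ/3}$.

(E) Call the atoms and the wire variables *symbols*. Their $e$-parts are independent and uniform. Distinct sum or wire variables correspond to distinct sets of at most three symbols.

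Call a sequence of $q$ such variables *triangular* if each uses a symbol that its predecessors do not. The $e$-parts of a triangular sequence are independent and uniform. They have rank at most $q/2$ with probability at most $2^{q-q^2/4}$. There are at most $d_0^q$ sequences, so with probability $1-o(1)$ every triangular sequence has $e$-rank above $q/2$. This covers the rows of $T_j$, since $w\ge q$.

Now take at least $n/2$ variables with independent $c$-parts. None of them is plain. If at least $n/4$ are block variables, they meet at least $n/(4B)=q/64$ blocks, which gives the required rank. Otherwise at least $n/4>(3q)^3$ are sum or wire variables. A triangular sequence can then be chosen greedily, because fewer than $3q$ symbols support at most $(3q)^3$ variables. ∎

Fix such a choice. By (B), the atoms span all linear forms on $V$, and distinct points of $V$ differ in at least two variables.

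**The sets $Z$ and $Y$.** Define
$$Z=\{p=(c,e)\in V:\ e\in E_{q,k},\ \ T_jp\ne\mathbf 1\text{ for all }j\},\qquad Y=\{(c,e)\in Z: c=0\}.$$
Each condition $T_jp=\mathbf 1$ is a single term, which we call a *decoy*. The set $\overline Z$ has a DNF of size $\operatorname{poly}(k)$. Its terms are the decoys, the violations of parity checks, and the pairs of ones within a group of $e$.

By (E) and Lemma 2.2, each decoy contains at most an $e^{-k/128}$ fraction of $\{0\}\times E_{q,k}$. Hence $|Y|\ge|E_{q,k}|/2$.

**The hidden terms.** To draw a hidden term, choose $k$ blocks independently and uniformly. For each chosen block $i$, set $e_i$ and all variables of the block to zero. A point $(c,e)\in V$ satisfies this term iff $e_i=0$ and $G_ic=0$ for every chosen $i$.

A point of $Y$ satisfies the term with probability at least $(1-\frac1{2k})^k\ge\frac12$. Since $|Y|\le2^q$, the union of $q+1$ independent hidden terms contains $Y$ with probability at least $\frac12$. Let $R$ be this union, conditioned on containing $Y$.

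**Two kinds of terms.** For a term $v$, let $K_v\subseteq V$ be the common kernel of the forms of its variables. Then $[v]\cap V$ is empty or a coset of $K_v$. Call $v$ *tight* if $\dim K_v<b$, and *loose* otherwise. Negating a literal does not change $K_v$.

### 3.3 Tight Terms

Put $\eta=2e^{-k/128}$.

**Lemma 3.4.** *If $v$ is tight, then $|[v]\cap Y|\le\eta|Y|$, and $R$ meets $[v]\cap(Z\setminus Y)$ with probability at most $\eta$.*

*Proof.* The $c$-parts of the variables of $v$ have rank at least $n-b\ge n/2$. By (E), the set $\{e:(0,e)\in[v]\}$ is empty or an affine space of codimension at least $q/64$. Lemma 2.2 and $|Y|\ge|E_{q,k}|/2$ give the first claim.

The $c$-coordinates of the points of $[v]\cap V$ span a space $L$ of dimension at most $b$. A hidden term can contain such a point with $c\ne0$ only if $L\cap\bigcap_i\ker G_i\ne\{0\}$, where $i$ ranges over its chosen blocks.

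By (A), each random block multiplies the expected dimension of this intersection by at most $3/4$. So the intersection is nonzero with probability at most $b(3/4)^k$. Allowing for the $q+1$ terms and the conditioning gives the bound $2(q+1)b(3/4)^k\le\eta$. ∎

### 3.4 Loose Terms

We first pass to a subspace on which each decoy is either constant or rarely satisfied.

**Lemma 3.5 (Closure).** *If $v$ is loose, there is a subspace $U\subseteq K_v\cap\{e=0\}$ with $\dim U\ge\frac12\dim K_v$ on which every $T_j$ has rank $0$ or rank at least $\tau$. Consequently, if $[v]$ meets $Z$, then it meets $Z\setminus Y$.*

*Proof.* Start with $U=K_v\cap\{e=0\}$. While some $T_j$ has rank strictly between $0$ and $\tau$ on $U$, replace $U$ by $U\cap\ker T_j$. No index is used twice.

During the first $4k^4$ steps, the codimension of $U$ in $K_v$ is at most $q+4k^4\tau\le b/2$, so $U$ stays nonzero. By (C), the process must stop before completing that many steps. This proves the first claim.

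Let $p\in[v]\cap Z$, and take a uniform point of $p+U\subseteq[v]$. It has the same $e$ as $p$. It avoids each decoy of rank $0$, because $p$ does. It lies in any other given decoy with probability at most $2^{-\tau}$. It has $c=0$ with probability at most $2^{-\dim U}\le2^{-\tau}$. Since $(J+1)2^{-\tau}<1$, some point of $p+U$ lies in $Z\setminus Y$. ∎

Next we separate a subspace from a few vectors outside it, using short sums of atoms. The lengths of the sums are controlled by the dimension of the subspace.

**Lemma 3.6 (Short Separators).** *Let $K\subseteq V$ be a subspace of dimension $u$, and let $t=\lceil(u+2)/(8\kappa)\rceil$. Given at most $\nu$ vectors outside $K$, there are forms $\sigma_1,\dots,\sigma_\kappa$, each a sum of $t$ atoms (repetitions allowed), such that all of them vanish on $K$ and each given vector has value $1$ under at least one of them.*

*Proof.* Let $\sigma$ be a sum of $t$ independent uniform atoms. By (B), $|\mathbb E(-1)^{\sigma(p)}|\le2^{-u-2}$ for $p\ne0$.

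The indicator that $\sigma$ vanishes on $K$ is $I=2^{-u}\sum_{p\in K}(-1)^{\sigma(p)}$. Therefore, for $\Delta\notin K$,
$$\mathbb E I\ge\tfrac34\,2^{-u}\qquad\text{and}\qquad\big|\mathbb E\big[I\,(-1)^{\sigma(\Delta)}\big]\big|\le\tfrac14\,2^{-u}.$$
It follows that $\Pr(\sigma(\Delta)=1\mid I=1)\ge\frac13$.

So some $\sigma$ vanishes on $K$ and takes the value $1$ on at least a third of the given vectors. Repeat on the remaining vectors. After $\kappa$ rounds, at most $\nu(2/3)^\kappa<1$ remain. ∎

The next lemma is the core of the proof. For a loose term, the obvious necessary condition for extending to a prime implicant is also sufficient.

**Lemma 3.7 (Extension).** *Suppose $v$ is loose and $[v^\ell]$ meets $Z$ for every $\ell\in v$. Then $\mathsf{RP}_g(v)=1$.*

*Proof.* If $[v]\cap V=\emptyset$, then $v$ is an implicant of $g$. By Lemma 3.5, each $[v^\ell]$ contains a zero of $g$, so $v$ is prime.

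Otherwise, fix $p_0\in[v]\cap V$ and points $p_\ell\in[v^\ell]\cap Z$, and put $\Delta_\ell=p_\ell+p_0$. Among the forms of the variables of $v$, exactly the form of $\ell$ is nonzero at $\Delta_\ell$. So the vectors $\Delta_\ell$ lie outside $K_v$ and are linearly independent. In particular, there are at most $\nu$ of them.

Let $u=\dim K_v\ge b$. Take $t$ and $\sigma_a=\sum_{i=1}^t\phi_{a,i}$, for $a\le\kappa$, from Lemma 3.6 applied to $K_v$ and the $\Delta_\ell$. Take $U$ from Lemma 3.5 and $j^*$ from (D). The rows $\psi_1,\dots,\psi_w$ of $T_{j^*}$ are linearly independent on $U$.

**Step 1: Linking the separators to the decoy.** For $a\le\kappa$ and $i\le t$, define
$$\theta_{a,i}=\xi_{a,i-1}+\phi_{a,i}+\xi_{a,i},\qquad\text{where }\xi_{a,0}=\psi_a\text{ and }\xi_{a,t}=0 .$$
Each remaining $\xi_{a,i}$ will be zero or an atom. However they are chosen,
$$\sum_{i=1}^t\theta_{a,i}=\sigma_a+\psi_a .\tag{1}$$

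We choose them in order so that $\psi_1,\dots,\psi_w$ and all the $\theta_{a,i}$ with $i<t$ are linearly independent on $U$. If $\xi_{a,i-1}+\phi_{a,i}$ is outside the span, on $U$, of the forms chosen so far, take $\xi_{a,i}=0$. Otherwise take an atom outside that span. Such an atom exists because the atoms span all forms and
$$w+\kappa t\le w+(u+2)/8+\kappa<u/2\le\dim U .$$

Each $\sigma_a$ vanishes on $U$. By (1), we may therefore replace $\psi_a$ by $\theta_{a,t}$ for every $a\le\kappa$ and keep independence on $U$. So all the forms $\theta_{a,i}$, together with $\psi_{\kappa+1},\dots,\psi_w$, belong to distinct sum variables. None of these variables occurs in $v$, since the forms of $v$ vanish on $U$.

**Step 2: Extending $v$ to an implicant.** Choose independent uniform bits $r_{a,i}$ for $i<t$. Define $r_{a,t}$ by $\sum_{i\le t}r_{a,i}=1+\sigma_a(p_0)$. Let $\rho$ be the term that sets $\theta_{a,i}=r_{a,i}$ for all $a\le\kappa$ and $i\le t$, and sets $\psi_a=1$ for $a>\kappa$.

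If $p\in[v\rho]\cap V$, then $\sigma_a(p)=\sigma_a(p_0)$, so (1) gives $\psi_a(p)=1$ for all $a\le\kappa$. Hence $p$ lies in decoy $j^*$. It follows that $[v\rho]\subseteq\overline Z\subseteq g$.

**Step 3: Every literal of $v$ remains indispensable.** Fix $\ell\in v$. The vector
$$y_\ell=(\sigma_1(\Delta_\ell),\dots,\sigma_\kappa(\Delta_\ell),0,\dots,0)\in\mathbb F_2^w$$
is nonzero. Let
$$A_\ell=\{p\in p_\ell+U:\ T_{j^*}p=\mathbf 1+y_\ell\}.$$
This is a coset of $U\cap\ker T_{j^*}$. It lies in $[v^\ell]$ and avoids decoy $j^*$.

By (1), every $p\in A_\ell$ satisfies
$$\sum_{i\le t}\theta_{a,i}(p)=\sigma_a(p_\ell)+1+\sigma_a(\Delta_\ell)=1+\sigma_a(p_0).$$
So $p\in A_\ell$ satisfies $\rho$ iff $\theta_{a,i}(p)=r_{a,i}$ for all $a\le\kappa$ and $i<t$. By Step 1, these conditions partition $A_\ell$ into equal nonempty parts, one for each choice of the random bits.

We now bound the fraction of $A_\ell$ outside $Z\setminus Y$. All its points have the same $e\in E_{q,k}$ as $p_\ell$. For $j\ne j^*$, property (D) says that the pair $(T_j,T_{j^*})$ has rank $w+\operatorname{rank}(T_j|_U)$ on $U$. Hence $T_j$ has the same rank on $U\cap\ker T_{j^*}$ as on $U$.

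If this rank is $0$, then $A_\ell$ avoids decoy $j$, because $p_\ell$ does. Otherwise the decoy contains at most a $2^{-\tau}$ fraction of $A_\ell$. Finally, at most one point of $A_\ell$ has $c=0$, and $|A_\ell|\ge2^{b/2-w}\ge2^\tau$. The fraction outside $Z\setminus Y$ is thus at most $(J+1)2^{-\tau}\le1/(2\nu)$.

Therefore $[v^\ell\rho]$ contains a zero of $g$, except with probability at most $1/(2\nu)$. By a union bound, one choice of $\rho$ works for all $\ell$. Fact 2.1 completes the proof. ∎

### 3.5 Completing the Proof of Theorem 1.1

We first check that $(Y,Z,R)$ is an $\eta$-hiding system. By Lemma 3.5, an implicant of $g$ that meets $Y$ is tight, so Lemma 3.4 gives (H1). A subcube contained in $Z$ is a single point, and hence tight, so Lemma 3.4 also gives (H2).

We claim that, for every term $v$,
$$\Pr\big(\mathsf{RP}_f(v)\ne\mathsf{RP}_g(v)\big)\le2(d_0+1)\eta.\tag{2}$$

- **Case A: $v$ is tight.** By Lemma 3.4, $f$ and $g$ agree on $[v]$ and on all $[v^\ell]$, except with probability at most $2(d_0+1)\eta$. Apply Fact 2.1.
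- **Case B: some $[v^\ell]$ misses $Z$.** All zeros of $f$ and of $g$ lie in $Z$. By Fact 2.1, both answers are $0$.
- **Case C: $v$ is loose and every $[v^\ell]$ meets $Z$.** By Lemma 3.7, we can fix a prime implicant $\pi$ of $g$ that contains $v$. Whether $\pi$ is a prime implicant is determined by the necessity answers on $\pi$ and on the terms $\pi^\ell$. By Lemma 3.1, $\pi$ is a prime implicant of $f$ except with probability at most $(d_0+1)\eta$.

This proves (2). Apply Lemma 3.2 with $X=Y$ and $\eta'=2(d_0+1)\eta$. Learning these targets with $\mathsf N$, $\mathsf P$ and $\mathsf{RP}$ costs $2^{\Omega(k)}$.

The targets have $s_0=\operatorname{poly}(k)$ terms, and each has a zero. Choose a constant $C$ with $s_0+d_0+2\le k^C$. Given $d$, set $k=\lfloor d^{1/C}\rfloor$. By Lemma 2.3, learning $d$-term DNF on $d$ variables with all four oracles costs $2^{\Omega(d^{1/C})}$. ∎

## 4 Proofs of Remaining Results

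### 4.1 Proof of the Lower Bound in Theorem 1.2

We use Gallager's codes [Gal63]. There is $\gamma>0$ such that, for every large $n$ divisible by $6$, some linear code $\mathcal C\subseteq\mathbb F_2^n$ has minimum distance at least $\gamma n$ and is defined by $n/2$ parity checks, each on six coordinates.

Let $\alpha>0$ be a sufficiently small constant. Put $\lambda=\alpha\ln s$ and $k=\lceil\sqrt{\lambda d}\,\rceil\le2\sqrt\alpha\,d$. Let $n$ be the largest multiple of $6k$ with $2n+2\le d$. Then $n\ge d/3$ and $k\le\gamma n/2$. On the $2n$ variables $(x,e)$, define
$$Z=\{(c+e,e):c\in\mathcal C,\ e\in E_{n,k}\},\qquad Y=\{(e,e):e\in E_{n,k}\}.$$
The set $\overline Z$ has a DNF with at most $2^{10}n+n^2/k=o(s)$ terms.

A hidden term sets $m=\lfloor\lambda n/k\rfloor=\Theta(\sqrt{d\log s})$ independent uniform coordinates of $x$ to zero. It contains a given point of $Y$ with probability at least $(1-k/n)^m\ge s^{-2\alpha}$. Since $|Y|\le d^k$, a union of $t=\lceil s^{2\alpha}(k\ln d+1)\rceil$ independent hidden terms contains $Y$ with probability at least $\frac12$. Let $R$ be this union, conditioned on containing $Y$.

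**(H1).** Suppose a term contains $(e,e)\in Y$ and leaves more than $n/2$ coordinates of $x$ free. These coordinates support a nonzero codeword $c$, so the term also contains the zero $(c+e,e)$ of $g$. Hence an implicant of $g$ that meets $Y$ fixes at least $n/2$ coordinates of $x$. By Lemma 2.2, it contains at most an $e^{-k/4}$ fraction of $Y$.

**(H2).** No two points of $Z$ are adjacent, so it suffices to consider one point of $Z\setminus Y$. Its $x$-part has at least $\gamma n-k\ge\gamma n/2$ ones. It therefore lies in $R$ with probability at most $2te^{-\gamma m/2}$. Since $\lambda\le6\sqrt\alpha\,(m+1)$, we have
$$\ln(2t)\le2\lambda+O(\log d)\le\gamma m/4 .$$
So the probability is at most $e^{-\gamma m/4}$.

The system is thus $2^{-\Omega(\sqrt{d\log s})}$-hiding. Because $s\ge d^2$, we have $dt\le s^{3/4+2\alpha+o(1)}$, so the targets have $o(s)$ terms. Lemmas 3.1, 3.2 and 2.3 give the lower bound. ∎

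### 4.2 Proofs of the Upper Bounds in Theorems 1.2 and 1.4

Call a nonempty family $\mathcal V$ of functions *$\eta$-concentrated at $g$* if, at every point, fewer than an $\eta$ fraction of its members disagree with $g$. The next lemma is a halving argument in the style of [HPRW96].

**Lemma 4.1.** *Let $\mathcal H$ be a class of $s$-term DNF formulas, and let $0<\eta\le\frac13$ and $0<\beta\le1$. Suppose that, whenever $\mathcal V\subseteq\mathcal H$ is $\eta$-concentrated at $g$ and all its members contain a nonempty set $S$, some implicant of $g$ contains at least $\beta|S|$ points of $S$. Then $\mathcal H$ is learnable with $O((d^2/\beta+\log(1/\delta))/\varepsilon)$ examples and $O(sd/\eta+d/\beta)$ calls to $\mathsf N$.*

*Proof.* Let $S$ be the union of the sampled subcubes. Maintain the family $\mathcal V$ of members of $\mathcal H$ that are consistent with the examples and the answers. Let $\pi(v)$ be the fraction of $\mathcal V$ for which $v$ is an implicant. Repeat the following while $S\ne\emptyset$.

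If some $v$ has $\eta\le\pi(v)\le1-\eta$, query it. Either answer removes at least an $\eta$ fraction of $\mathcal V$.

Otherwise $\mathcal V$ is $\eta$-concentrated at its majority function $g$. Every implicant $v$ of $g$ then has $\pi(v)>1-\eta$. This follows by induction on the dimension of $[v]$: splitting it into halves gives $\pi(v)>1-2\eta\ge\eta$, and hence $\pi(v)>1-\eta$. Query an implicant of $g$ that contains at least $\beta|S|$ points of $S$. A negative answer removes at least an $\eta$ fraction of $\mathcal V$. After a positive answer, add the term to the output and delete its points from $S$.

Since $\ln|\mathcal H|\le2sd$, at most $2sd/\eta$ queries remove an $\eta$ fraction of $\mathcal V$. Since $|S|\le2^d$, at most $\lceil d/\beta\rceil$ terms are added. The output lies inside the target and contains every sampled subcube. It is one of $e^{O(d^2/\beta)}$ formulas, so a union bound gives the sample size. ∎

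**Theorem 1.2.** Take $\eta=2^{-\sqrt{d\log s}}$ and $r=\lceil\sqrt{d/\log s}\,\rceil$. Draw $f_1,\dots,f_r$ independently from $\mathcal V$. A given zero of $g$ lies in all of them with probability less than $\eta^r\le2^{-d}$. So some choice satisfies $S\subseteq f_1\cap\dots\cap f_r\subseteq g$.

This intersection has a DNF with at most $s^r$ terms. Lemma 4.1 therefore applies with $\beta=s^{-r}\ge2^{-2\sqrt{d\log s}}$. ∎

**Theorem 1.4.** Take $\eta=1/(2(s+1)(d+1))$, and fix $x\in S$. Call a zero $y$ of a function *$x$-minimal* if changing any one coordinate of $y$ toward $x$ makes the function equal to $1$.

An $s$-clause CNF has at most $s$ such zeros. Indeed, an $x$-minimal zero that falsifies a given clause must agree with $x$ outside the variables of that clause, so the clause determines it.

The function $g$ also has at most $s$ such zeros. If it had $s+1$, then by a union bound some member of $\mathcal V$ would agree with $g$ on them and on all their neighbors, a contradiction.

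So with probability at least $1-s\eta\ge\frac12$, a uniform $f\in\mathcal V$ vanishes on all $x$-minimal zeros of $g$. In that case every term of $f$ that contains $x$ is an implicant of $g$. Otherwise we could start from a zero of $g$ in the term and move toward $x$ until we reached an $x$-minimal zero of $g$ inside the term.

By averaging, one $f$ has this property for at least half of the points $x\in S$. One of its $s$ terms then satisfies the hypothesis of Lemma 4.1 with $\beta=1/(2s)$. ∎

### 4.3 Proof of Theorem 1.3

**Lower bound.** Put $k=\lfloor d^{1/20}\rfloor$, $B=\lceil8\ln(4k^2)\rceil$ and $n=k^2B$. Split $x\in\{0,1\}^n$ into $k^2$ blocks of size $B$. Call a block *light* if it has fewer than $B/4$ ones.

For each block $j$, add a table of variables $y^j\in\{0,1\}^{kB\times n}$. The table is *valid for $x$* if each row has at most one 1 and each column $i$ with $x_i=1$ contains a 1. A valid table exists iff $x$ has at most $kB=n/k$ ones.

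Let $Z$ be the set of points at which the table of every light block is valid. Let $Y\subseteq Z$ be the set of points with no light block. There are $d_0=\widetilde O(k^5)$ variables, and $\overline Z$ has a DNF with at most $k^22^B(kBn^2+n)\le k^{19}$ terms.

By Hoeffding's inequality, $Y$ has measure at least $1-k^2e^{-B/8}\ge\frac34$. Every point of $Z\setminus Y$ has at most $n/k$ ones in $x$, so this set has measure at most $e^{-n/8}\le2^{-k}$.

A hidden term sets $m=\lfloor\frac14\log s\rfloor$ independent uniform coordinates of $x$ to one. It contains a given point of $Y$ with probability at least $4^{-m}$. By a union bound over $x$, a union of $4^mn$ independent hidden terms contains $Y$ with probability at least $\frac12$. Let $R$ be this union, conditioned on containing $Y$. The targets have at most $k^{19}+d_04^mn\le s$ terms.

**(H1).** Suppose $v$ has at most $k$ literals and contains a point of $Y$. Let $I$ be the set of blocks whose variables or tables $v$ mentions, so $|I|\le k$. Set $x$ to zero outside these blocks, and replace every table outside $I$ by one that is valid for the new $x$. The light blocks are now exactly those outside $I$, so the new point lies in $[v]\cap(Z\setminus Y)$.

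Thus an implicant of $g$ that meets $Y$ has more than $k$ literals. It contains at most a $2^{-k}$ fraction of $Y$.

**(H2).** Since $R$ is monotone, it meets a subcube iff it contains the top point of that subcube. A point of $Z\setminus Y$ lies in $R$ with probability at most $2n(4/k)^m$.

The system is therefore $\eta$-hiding for
$$\eta=\max\{2^{-k},\,2n(4/k)^m\}=d^{-\Omega(\log s)}.$$
Apply Lemmas 3.1 and 3.2 with $X=\{0,1\}^{d_0}$. To pass to $d$ variables, pad each example with uniform irrelevant bits and project the output onto the first $d_0$ variables. This preserves both guarantees.

**Upper bound.** Let $r=\lceil\log d\rceil+2$, and draw $O(sr\log s)$ examples. For each set of $r$ examples, query the smallest subcube that contains them. Output the union of the confirmed implicants. This takes $s^{O(\log d)}=d^{O(\log s)}$ queries and has no false positives.

With probability at least $\frac56$, every term of the target with mass at least $1/(3s)$ receives at least $r\lceil\log(6s)\rceil$ examples. These examples are uniform in that term. A group of $r$ of them spans the term with probability at least $1-d2^{1-r}\ge\frac12$. So with probability at least $\frac23$, all such terms are found. The remaining terms have total mass at most $\frac13$. ∎
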